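# Single-Copy Formulas for Information Theory over the PPT Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the positive semidefinite cone is replaced by a smaller cone, Stein's lemma and the asymptotic equipartition property need not return the relative entropy. In this work we determine what they return for the cone of operators with positive partial transpose (PPT), for every pair of full-rank states in finite dimension. We show that, on the exponential scale, the expectations of PPT operators on tensor powers are described exactly by plurisubharmonic functions of a single-copy matrix that obey two Cauchy–Schwarz inequalities. The Stein exponent of PPT measurements is the value of an infinite-dimensional linear program over these functions, and it satisfies an exponential strong converse. A second such program gives the rate of the smooth PPT-restricted max-relative entropy. Both values can be computed to any accuracy, although we do not bound the running time. As a consequence, the regularized PPT relative entropy of entanglement is computable for states of any rank.

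## 1. Introduction

Much of the usefulness of information theory comes from the fact that questions about many copies of a state can be answered by looking at one. The relative entropy is the standard example. It is the optimal exponent in asymmetric hypothesis testing [2, 3], and, by the asymptotic equipartition property (AEP), it is the rate of the smooth max-relative entropy [4]. Neither limit depends on the tolerated error.

Both one-shot quantities are optimizations over the positive semidefinite cone. George and Chitambar [1] asked what happens when this cone is replaced by a smaller one, such as the separable or the PPT cone. They proved that the standard AEPs then fail for suitable entangled states, while the separable cone suffices for classical-quantum states. Their negative results do not identify the new limits.

The difficulty is that the restricted quantities are not additive. The restricted Stein exponent at vanishing error is a regularized measured relative entropy [5]. That expression supplies lower bounds with no way of knowing when they are close to the limit, and it does not say whether a larger error would allow a larger exponent. Regularized entanglement measures present the same problem of evaluation.

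In this work we resolve these questions for the PPT cone and full-rank states. To an operator $T$ on $n$ copies we associate the function $\tau\mapsto\frac1n\log|\operatorname{Tr}T\tau^{\otimes n}|$ on all complex single-copy matrices. It is plurisubharmonic, and the positivity of $T$ and of its partial transpose each impose a Cauchy–Schwarz inequality on it. Our central result is that asymptotically there are no other constraints. The number of copies then disappears from the problem. Moreover, these functions can be modified near a single state, which is how we obtain strong converses.

> **Summary of Main Results.**
>
> 1. Every finite function with the above properties is approximated on states by PPT operators (Theorem 1).
>    - This gives a single-copy formula for the regularized PPT communication value of every channel (Corollary 1).
> 2. For full-rank $\rho$ and $\sigma$, the Stein exponent of PPT measurements is given by the single-copy program (3) (Theorem 3).
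>    - It does not depend on the tolerated error, and the strong converse is exponential.
> 3. For full-rank $\rho$ and $\sigma$, the smooth PPT-restricted max-relative entropy satisfies an AEP whose limit is the single-copy program (4) (Theorem 4).
> 4. Both limits are computable from rational input data. So is the regularized PPT relative entropy of entanglement, with no assumption on the rank (Theorem 5).
>    - The programs are infinite-dimensional, and we make no claim of efficiency.

## 2. Notation & Background

Throughout, $A\otimes B$ has finite dimension $d\ge2$, $\mathrm L$ is the space of operators on it, and $\mathcal D\subset\mathrm L$ is the set of states. Logarithms are natural. We write $\langle Y,X\rangle=\operatorname{Tr}Y^*X$. An unlabelled norm $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\lambda_\rho$ is the least eigenvalue of $\rho$.

Let $\mathbb A=\{\tau\in\mathrm L:\operatorname{Tr}\tau=1\}$. We write its points as $\tau=x+iy$ with $x=\operatorname{Re}\tau$ and $y=\operatorname{Im}\tau$ Hermitian, and call $\tau$ *real* if $y=0$.

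### 2.1 Cone-Restricted Quantities

Let $\Gamma$ be the transpose on all copies of $B$. We treat the cones $\mathcal K\in\{\mathrm{Pos},\mathrm{PPT}\}$ together. The symbol $\gamma$ ranges over $\{\mathrm{id}\}$ for the first and over $\{\mathrm{id},\Gamma\}$ for the second, so $T\in\mathcal K$ means that $T^\gamma\ge0$ for all $\gamma$. Put
$$\Sigma_{\mathrm{Pos}}=\mathcal D,\qquad \Sigma_{\mathrm{PPT}}=\mathcal D\cup\mathcal D^\Gamma .$$
These sets consist of real points of $\mathbb A$ of norm at most one.

A *$\mathcal K$-test* is an operator $T$ with $T,\,I-T\in\mathcal K$. The optimal error of the second kind is
$$\beta_n^\varepsilon=\min\{\operatorname{Tr}T\sigma^{\otimes n}:\ T\text{ is a PPT-test},\ \operatorname{Tr}T\rho^{\otimes n}\ge1-\varepsilon\}.$$

From [1] we take the restricted max-relative entropy and min-entropy,
$$D_{\max}^{\mathrm{PPT}}(P\|Q)=\log\max\{\operatorname{Tr}PZ:Z\in\mathrm{PPT},\ \operatorname{Tr}QZ=1\},$$
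$$H_{\min}^{\mathrm{PPT}}(A|B)_P=-\log\max\{\operatorname{Tr}PZ:Z\in\mathrm{PPT},\ \operatorname{Tr}_AZ=I_B\}.$$
The smooth quantity $D_{\max}^{\mathrm{PPT},\varepsilon}$ minimizes over subnormalized states within purified distance $\varepsilon$ of the first argument.

Finally, let $E(\rho)$ be the minimum of $D(\rho\|\omega)$ over PPT states $\omega$. Its regularization is $E^\infty(\rho)=\lim_nE(\rho^{\otimes n})/n=\inf_nE(\rho^{\otimes n})/n$.

### 2.2 Operators as Polynomials

For a Hermitian operator $T$ on $n$ copies, let $p_T(\tau)=\operatorname{Tr}T\tau^{\otimes n}$. This is a *real form*, meaning a homogeneous polynomial on $\mathrm L$ that is real on Hermitian matrices. Every real form $p$ arises from exactly one permutation-invariant Hermitian operator $T[p]$. The operator $T[p_Sp_{S'}]$ is the average of $S\otimes S'$ over permutations of the copies.

The letters $X,Y$ always denote $d\times2d$ matrices, and square matrices are padded with zeros. We have
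$$p_T\big((XY^*)^\gamma\big)=\langle Y^{\otimes n},T^\gamma X^{\otimes n}\rangle. \tag{1}$$
The vectors $X^{\otimes n}$ span the symmetric subspace $\mathcal S_n$, of dimension $\nu_n=\binom{n+2d^2-1}{n}$. Its projector is $\nu_n\int|X^{\otimes n}\rangle\langle X^{\otimes n}|\,dX$, where $dX$ is the uniform probability measure on the unit sphere.

If $T$ is permutation invariant, then $\mathcal S_n$ is invariant under left multiplication by $T^\gamma$ and contains the spectral projections of $T^\gamma$. Hence this multiplication has the same spectrum on $\mathcal S_n$ as $T^\gamma$. Bounding its norm by its trace gives, for permutation-invariant $T\ge0$,
$$\|T\|_\infty\le\nu_n\max_{\mathcal D}p_T. \tag{2}$$

### 2.3 Tools from Complex Analysis

An upper semicontinuous function is *plurisubharmonic* (psh) if it satisfies the sub-mean value inequality on every disc in every complex line. The property is local. It is preserved by positive combinations and by upper semicontinuous suprema, and $\log|p|$ is psh for every polynomial $p$ [7]. A smooth function on $\mathrm L\setminus\{0\}$ with $v(c\tau)=v(\tau)+\log|c|$ is called *strictly psh* if its complex Hessian is positive definite on projective space.

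We use two published theorems.

**Proposition 1** (Bergman approximation [8, 9]). *Let $v$ be smooth and strictly psh in this sense, and let $dV$ be the volume form on $\mathbb P(\mathrm L)$ of its complex Hessian. Let $\{q_j\}$ be an orthonormal basis of the homogeneous polynomials of degree $l$ for the squared norm $\int|q|^2e^{-2lv}dV$. Then*
$$\frac1{2l}\log\sum_j|q_j|^2-v\ \longrightarrow\ 0\quad\text{in }C^2(\mathbb P(\mathrm L))\text{ as }l\to\infty .$$

**Proposition 2** (Catlin–D'Angelo [10]; see also [11]). *Let $R(X,Y)$ and $P(X,Y)$ be Hermitian-symmetric polynomials, bihomogeneous in $X$ and $\overline Y$, with $R(X,X),P(X,X)>0$ for $X\ne0$. Suppose that $|R(X,Y)|^2<R(X,X)R(Y,Y)$ for linearly independent $X,Y$, and that $\log R(X,X)$ has positive definite complex Hessian on projective space. Then the coefficient matrix of $R^NP$ is positive definite for all large $N$.*

## 3. Cone Potentials

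We now introduce the functions that will replace many-copy operators.

**Definition 1.** A *$\mathcal K$-potential* is a function $u:\mathrm L\to[-\infty,\infty)$, with $e^u$ continuous, such that

- (P1) $u(c\tau)=u(\tau)+\log|c|$ for $c\in\mathbb C$, and $u(\tau^*)=u(\tau)$;
- (P2) $u$ is psh;
- (P3) $2u\big((XY^*)^\gamma\big)\le u\big((XX^*)^\gamma\big)+u\big((YY^*)^\gamma\big)$ for all $X,Y,\gamma$.

We denote the set of $\mathcal K$-potentials by $\mathcal U_{\mathcal K}$. A potential is *finite* if it is finite away from $0$.

For $0\le t<1$ and a PPT state $\omega$, define $\Phi_{t,\omega}(\tau)=(1-t)\tau+t\operatorname{Tr}(\tau)\,\omega$. This map is invertible and sends $\Sigma_{\mathcal K}$ into itself.

**Proposition 3.**

1. *The functions $\log\|\tau\|$ and $\frac1n\log|p_T|$, for $T\in\mathcal K$ on $n$ copies, are $\mathcal K$-potentials.*
2. *$\mathcal U_{\mathcal K}$ is closed under adding constants, composition with $\Phi_{t,\omega}$, and averages and maxima over compact continuous families.*
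3. *If $0\le\alpha\le\beta$, then $u(\alpha)\le u(\beta)$.*
4. *For all $\tau$ and $\gamma$, $u(\tau)\le\log\|\tau^\gamma\|_1+\max_{\mathcal D^\gamma}u$.*

*Proof.* In Items 1 and 2 only (P3) needs checking. Item 1 follows from $\|XY^*\|^2=\operatorname{Tr}X^*XY^*Y\le\|XX^*\|\,\|YY^*\|$ and from (1).

Property (P3) says that $2u(\tau^\gamma)\le u(\alpha^\gamma)+u(\beta^\gamma)$ whenever $\begin{pmatrix}\alpha&\tau\\ \tau^*&\beta\end{pmatrix}\ge0$. This is preserved by averages and maxima. It is preserved by $\Phi_{t,\omega}$ because $\gamma\circ\Phi_{t,\omega}\circ\gamma=\Phi_{t,\omega^\gamma}$ is completely positive. Item 3 is the case $\tau=\alpha$. For Item 4, factor $\tau^\gamma=XY^*$ with $\|X\|^2=\|Y\|^2=\|\tau^\gamma\|_1$. ∎

Three operations will recur.

- *Truncation* replaces $u$ by the finite potential $\max\{u,\log\|\tau\|-C\}$. For large $C$ this changes nothing on a given compact set where $u$ is finite.
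- *Averaging* replaces $u$ by $\mathcal A_tu=\int u\circ\Phi_{t,\omega}\,d\mu(\omega)$. Here $\mu$ is a fixed explicit smooth probability density on the real points of $\mathbb A$, supported in $\|\omega-I/d\|\le1/d$. Every such $\omega$ is a PPT state.
- *Thickening* replaces $u$ by $u^{[\epsilon]}=\max u\circ\Phi_{t,\omega}$, where the maximum is over $0\le t\le\epsilon$ and PPT states $\omega$. For full-rank $\sigma$, Item 3 gives $u^{[\epsilon]}(\sigma)\le u(\sigma)+\epsilon/\lambda_\sigma$.

### 3.1 The Two Programs

**Definition 2.** For full-rank states $\rho,\sigma$ and $\delta\ge0$, let
$$\mathsf S_\delta(\rho\|\sigma)=\sup\big\{-u(\sigma):\ u\in\mathcal U_{\mathrm{PPT}},\ \ u\le0\text{ on }\Sigma_{\mathrm{PPT}},\ \ u(\rho)\ge-\delta\big\}, \tag{3}$$
$$\mathsf M_\delta(\rho\|\sigma)=\sup\big\{-u(\sigma):\ u\in\mathcal U_{\mathrm{PPT}},\ w\in\mathcal U_{\mathrm{Pos}},\ \ w\le\min\{u,0\}\text{ on }\mathcal D,\ \ w(\rho)\ge-\delta\big\}. \tag{4}$$
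We write $\mathsf S=\mathsf S_0$ and $\mathsf M=\mathsf M_0$.

The constraints are linear in the unknown functions, and none refers to more than one copy. Since $\log|\operatorname{Tr}\tau|$ is feasible and $\lambda_\sigma\rho\le\sigma$, both values lie in $[0,\delta-\log\lambda_\sigma]$. By truncation, finite potentials suffice.

### 3.2 The Cauchy–Schwarz Inequality as a Second Difference

To perturb potentials we need a more geometric form of (P3). For unit $X,Y$ with $\langle Y,X\rangle\ne0$, put
$$a=(XX^*)^\gamma,\qquad b=(YY^*)^\gamma,\qquad m=\frac{(XY^*)^\gamma}{\langle Y,X\rangle},\qquad \theta^2=-\log|\langle Y,X\rangle| .$$
We call $(a,b,m)$ a *triple of angle* $\theta\ge0$. Note that $a,b\in\Sigma_{\mathcal K}$, $m\in\mathbb A$ and $\|m\|\le e^{\theta^2}$. For a real-valued function $h$ on $\mathbb A$, write
$$\Delta h=h(m)-\tfrac12h(a)-\tfrac12h(b).$$
Suppose that $u$ is finite on $\mathbb A$, satisfies (P1), and has continuous exponential. Then (P3) is equivalent to $\Delta u\le\theta^2$ for all triples.

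**Lemma 1.** *If $\theta\le1$, then $\|m-a\|,\|m-b\|\le4\theta$. Suppose further that $\psi(\tau^*)=\psi(\tau)$ and $|\psi|\le C$ on $\mathbb A$, and that the first two derivatives of $\psi$ are bounded by $C$ where $\|\tau\|\le3$. Then $|\Delta\psi|\le20C\theta^2$ for triples of every angle.*

*Proof.* For $\theta>1$ the bound on $\Delta\psi$ is trivial, so let $\theta\le1$. Choose the phase of $X$ so that $\langle Y,X\rangle>0$. Then $\|X-Y\|^2\le2\theta^2$ and $\langle Y,X\rangle^{-1}-1\le2\theta^2$, which gives the first claim. Expanding $(X-Y)(X-Y)^*$ also gives $\|\operatorname{Re}m-\frac{a+b}2\|\le3\theta^2$.

Now $\psi(m)=\frac12(\psi(m)+\psi(m^*))$. By Taylor's theorem, the consecutive differences of
$$\psi(m),\qquad\psi(\operatorname{Re}m),\qquad\psi\big(\tfrac{a+b}2\big),\qquad\tfrac12\big(\psi(a)+\psi(b)\big)$$
are at most $8C\theta^2$, $3C\theta^2$ and $8C\theta^2$. ∎

### 3.3 Relation to Other Frameworks

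With the definitions in place, we can say how this work relates to others.

The regularized formula for restricted Stein exponents is due to Brandão, Harrow, Lee and Peres [5]. Rippchen, Sreekumar and Berta [6] obtained strong converses under an additivity hypothesis and verified it for certain highly symmetric pairs. Owari and Hayashi [12] treated local tests of a pure state against white noise. We are not aware of a published single-copy formula or strong converse for PPT measurements that covers all full-rank pairs.

The generalized AEP of Fang, Fawzi and Fawzi [13] yields computable limits when a family of sets and the family of their polars are both closed under tensor products. For PPT states the second condition fails, because the conic norm is not multiplicative (see the Werner states in [1]). The generalized quantum Stein's lemma [14, 15] gives an AEP with limit $E^\infty$ but does not evaluate it. The value of $E^\infty$ is known for special families such as Werner states [16]. Lami, Mele and Regula [17] proved computability of a different quantity, the zero-error PPT entanglement cost.

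On the mathematical side, Bergweiler and Eremenko [18] characterized the limiting potentials of univariate polynomials with positive coefficients by the inequality $u(z)\le u(|z|)$. Theorem 1 is a matrix analogue in which two notions of positivity must hold at once. Proposition 2 was applied to the positivity of coefficients by Tan and To [19].

## 4. Every Finite Potential Is Realized by the Cone

Operators give potentials by Proposition 3, and we now prove the converse. The idea is as follows.

1. A smooth potential is close to the normalized logarithm of a sum $\sum_j|q_j|^2$.
2. If the $q_j$ are real forms, the polynomial $\sum_jq_j^2$ equals this sum at real points and is no larger in modulus elsewhere. This can only help (P3).
3. A strict form of (P3) makes large powers positive, for each $\gamma$ separately.

**Definition 3.** A real form $q$ is *strict* for $\mathcal K$ if it is positive on $\Sigma_{\mathcal K}$ and, for all unit $X,Y$ and all $\gamma$,
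$$\big|q\big((XY^*)^\gamma\big)\big|^2\le|\langle Y,X\rangle|^2\,q\big((XX^*)^\gamma\big)\,q\big((YY^*)^\gamma\big). \tag{5}$$

Powers and positive multiples of strict forms are strict.

**Lemma 2.** *Let $q$ be strict for $\mathcal K$, and let $p$ be a real form that is positive on $\mathcal D$. For all large $N$, the operators $T[q^N]^\gamma$ and $T[q^Np]$ are positive definite.*

*Proof.* Put $R(X,Y)=q((XY^*)^\gamma)$. Inequality (5) gives the strict Cauchy–Schwarz hypothesis of Proposition 2. It also shows that, for fixed $Y$, the function
$$X\mapsto\log\frac{R(X,X)}{|R(X,Y)|^2}-\log\frac{\|X\|^2}{|\langle Y,X\rangle|^2}$$
has a local minimum at $X=Y$. The logarithms of the denominators are pluriharmonic there, so the complex Hessian of $\log R(X,X)$ dominates that of $\log\|X\|^2$. Thus Proposition 2 applies, with $P=R$ or, for $\gamma=\mathrm{id}$, with $P(X,Y)=p(XY^*)$. By (1), the operators in question are positive definite on $\mathcal S_n$, and hence positive definite. ∎

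Ordinary smoothing need not preserve (P3). The following lemma, proved in the Appendix, avoids this problem.

**Lemma 3.** *Let $u$ be a finite $\mathcal K$-potential, let $0<t<1$, and put $U=(1-t)\mathcal A_tu+t\log\|\tau\|$. There is a smooth, strictly psh $\mathcal K$-potential $v$ that equals $U$ at all real points of $\mathbb A$ of norm at most $2$.*

**Theorem 1** (Realization). *Let $u$ be a finite $\mathcal K$-potential and let $\epsilon>0$. There is a strict form $q$, of some degree $k$, such that*
$$\big|\tfrac1k\log q-u\big|\le\epsilon\quad\text{on }\Sigma_{\mathcal K}.$$
*In particular, $T[q^N]\in\mathcal K$ for all large $N$. If the restriction of $u$ to the real points of $\mathbb A$ is $C^2$ near a closed ball $\mathcal B\subset\mathcal D$, the approximation can also be made in $C^2(\mathcal B)$.*

*Proof.* As $t\to0$, the function $U$ of Lemma 3 tends to $u$ in the required senses. It therefore suffices to approximate $v$.

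Apply Proposition 1 to $v$, and call the error $\psi_l$. The involution $q\mapsto\overline{q(\tau^*)}$ is antiunitary by (P1), so the basis $\{q_j\}$ may be chosen to consist of real forms. Then $\psi_l(\tau^*)=\psi_l(\tau)$, and $Q=\sum_jq_j^2$ satisfies
$$\log|Q|\le2l(v+\psi_l),\quad\text{with equality at real points.}$$
By Lemma 1 there are numbers $\epsilon_l\to0$ such that every triple obeys
$$|Q(m)|\le e^{2l(1+\epsilon_l)\theta^2}\sqrt{Q(a)Q(b)} .$$

Let $k=2l+\lceil2l\epsilon_l\rceil+1$ and $q(\tau)=Q(\tau)(\operatorname{Tr}\tau)^{k-2l}$. Then
$$\big|q\big((XY^*)^\gamma\big)\big|=e^{-k\theta^2}|Q(m)|\le e^{-\theta^2}\sqrt{q(a)q(b)} .$$
This is (5), and the case $\langle Y,X\rangle=0$ follows by continuity. At real points of $\mathbb A$ we have $\frac1k\log q=\frac{2l}k(v+\psi_l)$, which tends to $v$ in $C^2$ on bounded sets. Lemma 2 completes the proof. ∎

The theorem already determines the unsmoothed limit. For the Choi operator of a channel, the left side below is the regularized logarithm of the PPT communication value of [1].

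**Corollary 1.** *For every nonzero $P\ge0$,*
$$\lim_{n\to\infty}-\tfrac1nH^{\mathrm{PPT}}_{\min}(A^n|B^n)_{P^{\otimes n}}=\sup\big\{u(P):u\in\mathcal U_{\mathrm{PPT}},\ u(I_A\otimes\beta)\le0\text{ for all states }\beta\big\}.$$

*Proof.* The limit exists because tensor products of feasible operators are feasible. A feasible $Z$ gives the feasible potential $\frac1n\log|p_Z|$, which proves one inequality.

Conversely, truncate a feasible $u$ and approximate it by $q$ as in Theorem 1. For $n=kN$, the bound (2) on the system $B$ gives $\|\operatorname{Tr}_{A^n}T[q^N]\|_\infty\le\mathrm{poly}(n)e^{n\epsilon}$. Divide $T[q^N]$ by this bound, and add a positive operator of the form $I\otimes Z_B$ to make the partial trace equal to $I$. The result is feasible and has value at least $e^{n(u(P)-2\epsilon)}/\mathrm{poly}(n)$. ∎

## 5. Approximate Maxima Can Be Flattened

A test that accepts $\rho^{\otimes n}$ with probability $e^{-n\delta}$ has a potential with $u(\rho)=-\delta$. For a strong converse we must turn it into a reliable test, and rescaling is not allowed because of the constraint $T\le I$. We will modify the potential instead.

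Fix a full-rank state $\rho$. Call a $\mathcal K$-potential *flat* if it is finite, is nonpositive on $\Sigma_{\mathcal K}$, and vanishes on all states near $\rho$. Cutting a potential off near $\rho$ violates (P2) and (P3) by a bounded amount, essentially at one length scale. Averaging over many scales makes the violation small enough to repair.

**Theorem 2** (Flattening). *For every $\epsilon\in(0,\frac12)$ there is $\delta>0$, depending only on $\rho$ and $\epsilon$, with the following property. If $u$ is a finite $\mathcal K$-potential with $u\le0$ on $\Sigma_{\mathcal K}$ and $u(\rho)\ge-\delta$, then there is a flat $\mathcal K$-potential $u'$ with*
$$u'\le(1-\epsilon)u^{[\epsilon]}+\epsilon\quad\text{on }\Sigma_{\mathcal K}.$$

*Proof.* Let $h$ be the restriction of $u^{[\epsilon]}$ to $\mathbb A$, so that $h\le0$ on $\Sigma_{\mathcal K}$. The constants $C_0,C_1,\dots$ below are positive and depend only on $\rho$.

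*Step 1: a two-sided estimate.* We claim that there is $r_0\in(0,1]$, depending only on $\rho$ and $\epsilon$, such that for $\tau\in\mathbb A$
$$|h(\tau)|\le C_0r^2\qquad\text{whenever }\|\tau-\rho\|\le r\text{ and }\sqrt\delta\le r\le r_0. \tag{6}$$

Let $x$ be a full-rank state and $\tau\in\mathbb A$. Apply (P3) to $X=x^{1/2}$ and $Y=\tau^*x^{-1/2}$. Since $\operatorname{Tr}YY^*=1+\operatorname{Tr}(\tau-x)^*x^{-1}(\tau-x)$, we obtain
$$2u(\tau)\le u(x)+\|\tau-x\|^2/\lambda_x. \tag{7}$$
The same holds for $h$, and taking $x=\rho$ gives the upper bound in (6).

For the lower bound, write $\tau=x+iy$ and put $t=2dr$. For small $r_0$ we have $t\le\epsilon$. Define
$$x_0=(1-t)x+tI/d,\qquad y_0=(1-t)y,\qquad G(\zeta)=u(x_0+\zeta y_0)$$
on the rectangle $|\operatorname{Re}\zeta|\le2$, $|\operatorname{Im}\zeta|\le1$. All these points lie within $O(r)$ of $\rho$. Using (7) once with $\rho$ in the role of $x$, and once with $\rho$ in the role of $\tau$, gives
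$$G\le C_1r^2,\qquad G(0)\ge-C_1r^2 .$$

The subharmonic function $G(\zeta)-C_1r^2\operatorname{Re}\zeta^2$ is at most $-2C_1r^2$ on the vertical sides. By the maximum principle, it is at least $-C_1r^2$ at some point of a horizontal side. Since $G(\bar\zeta)=G(\zeta)$, there is $s\in[-2,2]$ with $G(s+i)\ge-2C_1r^2$.

Finally, $\omega=I/d+sy_0/t$ is a PPT state because $\|sy_0/t\|\le1/d$, and $\Phi_{t,\omega}(\tau)=x_0+(s+i)y_0$. Hence $h(\tau)\ge-2C_1r^2$, which proves (6). We decrease $r_0$ so that also $2C_0r_0^2\le\epsilon$.

*Step 2: cutting at one scale.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. For $\sqrt\delta\le r\le r_0$, let $\psi_r(\tau)=2C_0r^2\phi(\|\tau-\rho\|/r)$. Its $C^2$ norm is bounded independently of $r$. Put
$$F_r=\begin{cases}\max\{h-\psi_r,\ \psi_r-2C_0r^2\},&\|\tau-\rho\|\le r,\\ h,&\text{otherwise.}\end{cases}$$

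By (6), $F_r=0$ for $\|\tau-\rho\|\le r/4$ and $F_r=h$ for $\|\tau-\rho\|\ge r/2$. Moreover, $F_r$ is continuous and invariant under $\tau\mapsto\tau^*$, it is nonpositive on $\Sigma_{\mathcal K}$, and $|F_r-h|\le2C_0r^2$. It is psh outside the shell $r/4\le\|\tau-\rho\|\le r/2$, and $F_r+C_2\|\tau-\rho\|^2$ is psh on all of $\mathbb A$.

Now consider a triple of angle $\theta$. We always have
$$\Delta F_r\le\theta^2+4C_0r^2. \tag{8}$$
If $\theta\le r/100$, the triple lies within $0.08r$ of $a$ by Lemma 1, and there are two cases.

- If $\|a-\rho\|\notin[r/8,3r/4]$, then $F_r$ agrees on the whole triple with $0$ or with $h$. Hence $\Delta F_r\le\theta^2$.
- Otherwise the triple lies in the ball of radius $r$. Since $\Delta\max\{f,f'\}\le\max\{\Delta f,\Delta f'\}$, Lemma 1 gives $\Delta F_r\le(1+C_3)\theta^2$.

*Step 3: averaging the scales.* For an integer $J$ to be chosen, put
$$r_j=8^{-j}r_0,\qquad\delta=r_J^2,\qquad F=\frac1J\sum_{j=1}^JF_{r_j}.$$
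The intervals $[r_j/8,3r_j/4]$ are disjoint, so a given triple falls in the second case for at most one $j$. The scales with $r_j<100\theta$ contribute a geometric series in (8). Thus
$$\Delta F\le(1+C_4/J)\,\theta^2 .$$
The shells are also disjoint, so $F+(C_2/J)\|\tau-\rho\|^2$ is psh. Outside the ball of radius $r_0/16$ about $\rho$ we have $F=h$.

*Step 4: repair.* On $\mathbb A$ define
$$v_0(\tau)=\begin{cases}\max\{\|\operatorname{Im}\tau\|^2/50,\ \log(\|\tau\|/2)\},&\|\tau\|\le6,\\ \log(\|\tau\|/2),&\|\tau\|\ge5.\end{cases}$$
The definitions agree on the overlap, so $v_0$ is psh. It vanishes on $\Sigma_{\mathcal K}$. We have $\Delta v_0=v_0(m)\le\theta^2$, because $\|m\|\le e^{\theta^2}$ and the first entry of the maximum is at most $16\theta^2/50$ for $\theta\le1$ and at most $36/50$ always. Where $\|\tau\|\le2$, the function $v_0$ differs from $\|\tau-\rho\|^2/100$ by a pluriharmonic function.

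Choose $J\ge\max\{200C_2,2C_4\}/\epsilon$ and put $u'=(1-\epsilon)F+\frac\epsilon2v_0$. Then $u'$ is psh on $\mathbb A$ and $\Delta u'\le\theta^2$. Extend it by (P1). Near nonzero traceless matrices the extension is
$$(1-\epsilon)u^{[\epsilon]}+\tfrac\epsilon2\log(\|\tau\|/2)+\tfrac\epsilon2\log|\operatorname{Tr}\tau| ,$$
so $u'$ is a potential. It vanishes on states within $r_J/4$ of $\rho$. On $\Sigma_{\mathcal K}$ it is nonpositive and at most $(1-\epsilon)h+\epsilon$. Truncating it completes the proof. ∎

**Corollary 2.** *For full-rank $\rho,\sigma$, we have $\mathsf S_\delta\to\mathsf S$ and $\mathsf M_\delta\to\mathsf M$ as $\delta\to0$. The value $\mathsf S$ is unchanged if $u$ is required to be flat, and $\mathsf M$ is unchanged if $w$ is required to be flat.*

*Proof.* Let $\mathsf S^{\mathrm{flat}}\le\mathsf S$ be the restricted value. With $\delta$ from Theorem 2,
$$\mathsf S^{\mathrm{flat}}\ge(1-\epsilon)(\mathsf S_\delta-\epsilon/\lambda_\sigma)-\epsilon .$$
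Letting $\epsilon\to0$ proves both claims for $\mathsf S$. For $\mathsf M$, flatten $w$ and replace $u$ by $(1-\epsilon)u^{[\epsilon]}+\epsilon\log|\operatorname{Tr}\tau|+\epsilon$. The new pair is feasible because $w^{[\epsilon]}\le u^{[\epsilon]}$ on $\mathcal D$, and the same inequality follows. ∎

## 6. Stein's Lemma for PPT Measurements

The bound (2) loses a polynomial factor, which is too much for a reliable test. The next lemma, proved in the Appendix, removes this loss when the potential has a shallow maximum.

**Lemma 4.** *Given $c,C>0$, there are $C',\kappa_0>0$, depending only on $c,C,d$, such that the following holds for $0<\kappa\le\kappa_0$. Let $\rho$ have full rank, let $q$ be a strict form of degree $k$, and put $f=\frac1k\log q$ on real points of $\mathbb A$ near $\Sigma_{\mathcal K}$. Suppose that*
$$f(\rho)=0,\qquad f(\tau)\le-c\kappa\|\tau-\rho\|^2\ \text{ on }\Sigma_{\mathcal K},\qquad\|f''(\rho)\|_\infty\le C\kappa. \tag{9}$$
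*Then $\|T[q^N]^\gamma\|_\infty\le1+C'\sqrt\kappa$ for all $\gamma$ and all large $N$.*

**Proposition 4.** *Let $u$ be a flat $\mathcal K$-potential and let $\eta>0$. For all large $n$ there is a $\mathcal K$-test $T$ on $n$ copies with*
$$p_T(\rho)\ge1-\eta,\qquad p_T\le e^{n(u+\eta)}\ \text{ on }\Sigma_{\mathcal K}.$$

*Proof.* Fix an informationally complete measurement $\{M_i\}$ with all $M_i$ and $M_i^\Gamma$ positive definite. A suitable small perturbation of $d^2$ copies of $I/d^2$ will do. With $s_i=\operatorname{Tr}M_i\rho$, the function
$$g(\tau)=\sum_is_i\log\big(|\operatorname{Tr}M_i\tau|/s_i\big)$$
is a potential that is smooth near $\Sigma_{\mathcal K}$. We have $g(\rho)=0$, and Pinsker's inequality gives $g\le-4c\|\tau-\rho\|^2$ on $\Sigma_{\mathcal K}$ for some $c>0$.

For small $\kappa>0$, let $u_\kappa=(1-\kappa)u+\kappa g$, truncated without change near $\Sigma_{\mathcal K}$. It is smooth near a closed real ball $\mathcal B$ centred at $\rho$. Apply Theorem 1 to $u_\kappa$ with accuracy $\epsilon\ll\kappa$. Passing to a power, we may assume that the resulting form $q_0$ has degree $k_0\ge1/\kappa$.

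We next move the maximum exactly to $\rho$. Let $W$ be the gradient of $\frac1{k_0}\log q_0$ at $\rho$, so that $\|W\|\le\epsilon$. Put $j=\lceil\kappa k_0\rceil$, and let $\ell$ be the linear form equal to $1-\frac{k_0}j\operatorname{Tr}W(\tau-\rho)$ on $\mathbb A$. The operator $T[\ell]$ is within $O(\epsilon/\kappa)$ of $I$, so it and its partial transpose are positive definite. Hence
$$q=q_0\,\ell^{\,j}/q_0(\rho)$$
is strict, of degree $k=k_0+j\le(1+2\kappa)k_0$.

The difference $\frac1{k_0}\log q-u_\kappa$ vanishes at $\rho$ together with its gradient. It is $O(\epsilon)$ both in $C^2(\mathcal B)$ and uniformly on $\Sigma_{\mathcal K}$, so it is $O(\epsilon)\|\tau-\rho\|^2$ on $\Sigma_{\mathcal K}$. For $\epsilon$ small enough, $f=\frac1k\log q$ therefore satisfies (9) with constants independent of $\kappa$. Also $f\le u+O(\kappa)$ on $\Sigma_{\mathcal K}$.

By Lemmas 2 and 4, $T[q^N]/(1+C'\sqrt\kappa)$ is a $\mathcal K$-test for large $N$. For small $\kappa$ it has the stated properties with $\eta/2$ in place of $\eta$. If $k$ does not divide $n$, we ignore the remaining copies, which changes the exponent by $O(1/n)$. ∎

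**Theorem 3** (PPT Stein's lemma). *Let $\rho,\sigma$ be full-rank states. For every $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}-\frac1n\log\beta_n^\varepsilon=\mathsf S(\rho\|\sigma).$$
*Moreover, for every $r>\mathsf S(\rho\|\sigma)$ there is $\delta>0$ such that, for every $n$ and every PPT-test $T$,*
$$\operatorname{Tr}T\sigma^{\otimes n}\le e^{-nr}\quad\Longrightarrow\quad\operatorname{Tr}T\rho^{\otimes n}<e^{-n\delta}.$$

*Proof.* By Corollary 2, choose $\delta>0$ with $\mathsf S_\delta<r$. If $T$ violated the implication, then $\frac1n\log|p_T|$ would be feasible in (3) with value at least $r$, a contradiction. This proves the second claim and the converse part of the first.

For achievability, Corollary 2 provides flat potentials with $-u(\sigma)$ arbitrarily close to $\mathsf S$. Proposition 4 turns them into the required tests. ∎

*Remark 1.* The restricted hypothesis testing divergence of [1] only asks for $T\in\mathrm{PPT}$ and $T\le I$. The same proof covers this variant when the constraint $u\le0$ in (3) is imposed on $\mathcal D$ alone. Lemma 4 is then needed only for $\gamma=\mathrm{id}$.

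## 7. An AEP for the PPT-Restricted Max-Relative Entropy

The smooth max-relative entropy asks for a PPT operator that dominates a test, and that operator need not be a test itself. This is why (4) involves two potentials. The proof passes through the variational quantity
$$V_n=\sup\big\{\operatorname{Tr}\rho^{\otimes n}\log Z-\log\operatorname{Tr}\sigma^{\otimes n}Z:\ Z\in\mathrm{PPT},\ Z>0\big\},$$
which appears in [20, 6]. It is superadditive, so $V=\lim_nV_n/n=\sup_nV_n/n$.

**Theorem 4** (PPT AEP). *Let $\rho,\sigma$ be full-rank states. For every $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac1nD^{\mathrm{PPT},\varepsilon}_{\max}(\rho^{\otimes n}\|\sigma^{\otimes n})=\mathsf M(\rho\|\sigma)=V .$$
*In particular, with $H$ the von Neumann entropy,*
$$E^\infty(\rho)=\log d-H(\rho)-\mathsf M(\rho\|I/d). \tag{10}$$

*Proof.* Write $R_n$ for the normalized quantity on the left. We show that $\mathsf M\le V\le\liminf R_n$ and $\limsup R_n\le\mathsf M$.

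($\mathsf M\le V$.) Let $(u,w)$ be feasible in (4), with $u$ finite and $w$ flat. Choose $C>0$ with $u\ge-C$ on $\mathcal D$, and let $\eta>0$. Theorem 1, applied to $u+3\eta$, gives a strict form $q$ of degree $k$ with
$$u+2\eta\le\tfrac1k\log q\le u+4\eta\quad\text{on }\mathcal D .$$
Passing to a power makes $k$ as large as we like.

Let $T$ be the Pos-test on $k$ copies that Proposition 4 gives for $w$, and put $Z=T+e^{-kC}I$. For large $k$ we have $p_Z\le2e^{k(u+\eta)}<q$ on $\mathcal D$. Concavity of the logarithm gives $\log Z\ge-kC(I-T)$, so
$$\operatorname{Tr}\rho^{\otimes k}\log Z\ge-kC\eta .$$

By Lemma 2 there is $N_0$ such that, for all $N\ge N_0$, the operator $T[q^N]$ is positive definite and PPT, and $T[q^N(q-p_Z)]\ge0$. The identity
$$q^{N_0+j}-q^{N_0}p_Z^{\,j}=\sum_{i=0}^{j-1}q^{N_0+j-1-i}\,(q-p_Z)\,p_Z^{\,i}$$
then shows that $T[q^{N_0+j}]$ dominates the permutation average of $T[q^{N_0}]\otimes Z^{\otimes j}$. The logarithm is operator monotone and operator concave, so for $n=k(N_0+j)$,
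$$\operatorname{Tr}\rho^{\otimes n}\log T[q^{N_0+j}]\ge-jkC\eta-O(1).$$
Letting $j\to\infty$ gives $V\ge-u(\sigma)-(C+4)\eta$. Now let $\eta\to0$ and use Corollary 2.

($V\le\liminf R_n$.) Let $Z>0$ be PPT on $k$ copies, let $z<\operatorname{Tr}\rho^{\otimes k}\log Z$, and put $j=\lfloor n/k\rfloor$. Let $\Pi$ be the spectral projection of $Z^{\otimes j}\otimes I$ onto eigenvalues at least $e^{jz}$. By the law of large numbers, $\operatorname{Tr}\Pi\rho^{\otimes n}\to1$. The purified distance dominates the generalized trace distance, so every $\tilde\rho$ in the smoothing ball satisfies
$$\operatorname{Tr}(Z^{\otimes j}\otimes I)\tilde\rho\ge e^{jz}\big(1-\varepsilon-o(1)\big).$$
Thus $\liminf R_n\ge\frac1k(z-\log\operatorname{Tr}\sigma^{\otimes k}Z)$, and we optimize over $z$, $Z$ and $k$.

($\limsup R_n\le\mathsf M$.) The smoothing ball is compact and convex. By the minimax theorem there is a PPT operator $Z$ with $\operatorname{Tr}Z\sigma^{\otimes n}=e^{-nR_n}$ and $\operatorname{Tr}Z\tilde\rho\ge1$ throughout the ball.

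Let $\Pi$ be its spectral projection onto eigenvalues at least $1/2$. We must have $\operatorname{Tr}\Pi\rho^{\otimes n}>\varepsilon^2$. Otherwise the normalized compression of $\rho^{\otimes n}$ by $I-\Pi$ would lie in the ball and give $Z$ expectation at most $1/2$.

Since $\Pi\le2Z$, the pair $u=\frac1n\log|p_{2Z}|$, $w=\frac1n\log|p_\Pi|$ is feasible in (4) with $\delta=\frac2n\log\frac1\varepsilon$. Therefore $R_n\le\mathsf M_\delta+\frac1n\log2$, and Corollary 2 applies.

Finally, for $\sigma=I/d$ we have $V_n=n\log d-nH(\rho)-E(\rho^{\otimes n})$. This gives (10). ∎

## 8. Evaluating the Limits

### 8.1 The Limits Are Computable

Regularized expressions approach these limits from one side only. The programs supply the other side, because they can be confined to compact sets of functions at a known cost.

**Theorem 5.** *There is an algorithm that, given full-rank states $\rho,\sigma$ with entries in $\mathbb Q+i\mathbb Q$ and a rational $\eta>0$, computes $\mathsf S(\rho\|\sigma)$ and $\mathsf M(\rho\|\sigma)$ to within $\eta$. The same holds for $E^\infty(\rho)$, with $\rho$ of any rank.*

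*Proof.* It suffices to enumerate lower and upper bounds that come arbitrarily close to the value, and to stop when they differ by at most $\eta$.

*Lower bounds.* For $\mathsf M=\sup_nV_n/n$, enumerate $n$ and rational PPT operators $Z>0$. For $\mathsf S$, enumerate rational PPT-tests $T$ and evaluate $\frac1n$ times the binary relative entropy of $p_T(\rho)$ with respect to $p_T(\sigma)$. Each value is an achievable exponent, by repeating the measurement and applying the classical Stein's lemma. Theorem 3 with $\varepsilon\to0$ shows that their supremum is $\mathsf S$.

*A compact class.* Call a potential *$L$-regular* if it is bounded by $L$ and $L$-Lipschitz on the unit sphere. Fix an integer $C\ge\log(\sqrt d/\lambda_\sigma)$.

In (3) and (4) with $\delta=0$ we may assume $u(\sigma)\le0$. Proposition 3 then bounds $u$ and $w$ above by $\log\|\tau\|+C$. Since $u(\sigma)\ge\log\lambda_\sigma$, truncation at level $C$ does not change the objective. So we may also assume that they are at least $\log\|\tau\|-C$. For rational $t\in(0,\frac12)$, define
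$$u_t=\max\big\{(1-t)\mathcal A_tu+t\log|\operatorname{Tr}\tau|,\ \log\|\tau\|-C\big\},$$
and define $w_t$ in the same way.

Outside a ball in $\mathbb A$ of computable radius, the maximum is its second entry. On any larger ball, $\mathcal A_tu$ and its first two derivatives in $x$ have computable bounds, since $\mathcal A_t$ is a convolution in $x$ with an explicit kernel. Subharmonicity along complex lines then bounds the second derivatives in $y$ from below, in the sense of distributions. Thus $\mathcal A_tu$ becomes convex in $y$ after adding a known multiple of $\|y\|^2$. A bounded convex function has an explicit Lipschitz constant on a smaller ball. It follows that $u_t$ and $w_t$ are $L$-regular, for an $L$ computable from $d$, $C$ and $t$.

By Proposition 3, the new potentials are feasible with $\delta=t$, and $u_t(\sigma)\le(1-t)(u(\sigma)+t/\lambda_\sigma)$. Let $s_t$ be the value of (3) with $\delta=t$, restricted to $L$-regular potentials. We have shown that
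$$\mathsf S\le\frac{s_t}{1-t}+\frac t{\lambda_\sigma}\le\frac{\mathsf S_t}{1-t}+\frac t{\lambda_\sigma}.$$
The right side tends to $\mathsf S$ as $t\to0$, by Corollary 2. The same holds for $\mathsf M$.

*Upper bounds.* It remains to approximate $s_t$ from above. For continuous functions, the constraints need only be imposed at rational data, with (P2) expressed by sub-mean value inequalities. Enumerate these constraints. Each is a computable affine inequality that changes by at most $4\|u-u'\|_{\sup}$ when $u$ is replaced by $u'$.

At stage $j$, take a finite computable $1/j$-net of the functions on the sphere that are bounded by $L$ and $L$-Lipschitz. Evaluate the first $j$ constraints to precision $1/j$, and discard each net point with a computed violation greater than $6/j$. A net point nearest to a feasible function is never discarded. So the largest surviving objective value, plus $1/j$, is an upper bound on $s_t$.

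By the Arzelà–Ascoli theorem, every sequence of survivors has a subsequence converging to a feasible function. The bounds therefore converge to $s_t$. For $\mathsf M$ we use a net of pairs.

*Arbitrary rank.* Put $\rho_t=(1-t)\rho+tI/d$, and let $h_2$ be the binary entropy. Then
$$(1-t)E^\infty(\rho)-h_2(t)\le E^\infty(\rho_t)\le E^\infty(\rho)\le\log d .$$
The middle inequality is data processing. For the first, write $\rho_t^{\otimes n}$ as a mixture over the set of depolarized positions. The mixing distribution has entropy $nh_2(t)$, and mixing lowers a relative entropy by at most this amount. A component with $j$ intact copies has $E\ge jE^\infty(\rho)$. Since $E^\infty(\rho_t)$ is computable by (10), this completes the proof. ∎

### 8.2 Special Case: Werner States

Explicit upper bounds come from restricting a potential to a complex curve. We give one example, using the Poisson kernel of a strip as in [21].

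**Proposition 5.** *For full-rank $\rho,\sigma$, let $\Lambda(t)=\max\{0,-\log\|(\sigma^{it}\rho^{1-it})^\Gamma\|_1\}$. Then*
$$\mathsf S(\rho\|\sigma)\le D(\rho\|\sigma)-\pi\int_{\mathbb R}\frac{\Lambda(t)}{\sinh^2\pi t}\,dt .$$

*Proof.* Let $u$ be finite and feasible in (3) with $\delta=0$, and put $G(z)=u^{[\epsilon]}(\sigma^z\rho^{1-z})$. This function is bounded and subharmonic on the strip $0\le\operatorname{Re}z\le\frac12$. Proposition 3 gives $G(it)\le-\Lambda(t)$, and (P3) gives $G(\frac12+it)\le\frac12u^{[\epsilon]}(\sigma)$. Hence, for $0<s<\frac12$,
$$G(s)\le s\,u^{[\epsilon]}(\sigma)-\int_{\mathbb R}\frac{\sin2\pi s}{\cosh2\pi t-\cos2\pi s}\,\Lambda(t)\,dt .$$
Estimate (6), with $\delta=0$, gives
$$G(s)=\log\operatorname{Tr}\sigma^s\rho^{1-s}+O(s^2)=-sD(\rho\|\sigma)+O(s^2).$$
Divide by $s$ and let $s\to0$ using Fatou's lemma. Then let $\epsilon\to0$. ∎

When $\rho$ and $\sigma$ are PPT, both $D(\rho\|\sigma)$ and $D(\rho^\Gamma\|\sigma^\Gamma)$ bound the exponent, and one might guess that their minimum is the answer. It is not. Let $\omega_\pm$ be the normalized symmetric and antisymmetric projectors, with local dimension $d_A\ge2$.

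**Corollary 3.** *Let $\rho,\sigma$ be distinct Werner states of the form $\frac{1+s}2\omega_++\frac{1-s}2\omega_-$ with $0<s<1$. Then*
$$\mathsf S(\rho\|\sigma)<\min\{D(\rho\|\sigma),\,D(\rho^\Gamma\|\sigma^\Gamma)\}.$$

*Proof.* The partial transpose of $a\omega_++b\omega_-$ has weight $(a-b)/d_A$ on the maximally entangled state, and the rest of its trace is spread uniformly over the complement. Let $s$ be the parameter of $\rho$.

For some $t$, the operator $\sigma^{it}\rho^{1-it}$ equals $\frac{1+s}2\omega_+-\frac{1-s}2\omega_-$ up to a phase. Its partial transpose has trace norm $1/d_A+|s-1/d_A|<1$. Since $\Lambda$ is continuous, Proposition 5 gives $\mathsf S<D(\rho\|\sigma)$.

The map $T\mapsto T^\Gamma$ preserves PPT-tests, so $\mathsf S(\rho\|\sigma)=\mathsf S(\rho^\Gamma\|\sigma^\Gamma)$. For this pair the corresponding weights are $-s/d_A$ and $1-s/d_A$. The partial transpose then has trace norm $\max\{s,1-2s/d_A\}<1$, and Proposition 5 applies again. ∎

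## 9. Conclusion

In this work we have described the exponential-scale behaviour of the PPT cone on tensor powers by functions of a single-copy matrix. For full-rank states, this description identifies the limits in Stein's lemma and in the max-relative entropy AEP, shows that they do not depend on the tolerated error, and makes them computable. It also shows that the regularized PPT relative entropy of entanglement is computable for states of any rank.

Several questions remain. The proofs of Theorems 3 and 4 use that both states have full rank, and we do not know whether the theorems hold without this assumption. The algorithm of Theorem 5 has no useful bound on its running time. A quantitative version of Theorem 1 might provide one, together with a rate of convergence for the regularized expressions.

Lastly, our argument treats the two positivity conditions that define the PPT cone one at a time. The separable cone has no such description. It would be interesting to know which further conditions single out its potentials, since they would bear directly on the regularized relative entropy of entanglement.

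## Appendix

### A.1 Proof of Lemma 3

We smooth $U$ in all directions and lower it slightly. We then restore its real values by gluing in an explicit function.

The function $U$ is a finite potential. On $\mathbb A$ the operation $\mathcal A_t$ is a convolution in $x$, so all $x$-derivatives of $U(x+iy)$ exist and are jointly continuous. Let $f(x)=U(x)$.

For real $x\in\mathbb A$ with $\|x\|\le3$ and a traceless Hermitian unit matrix $e$, consider
$$G(\xi,\xi')=U\big(x+(\xi+i\xi')e\big).$$
The term $t\log\|\tau\|$ provides $c>0$, independent of $x$ and $e$, such that the distributional Laplacian of $G$ is at least $5c$ on the unit disc. On a smaller disc, also independent of $x$ and $e$, we have $\partial_\xi^2G\le f''(x)[e,e]+c$. There, $\partial_{\xi'}^2G\ge4c-f''(x)[e,e]$. Since $G$ is continuous and even in $\xi'$, it follows that for small $y_0>0$,
$$U(x+iy)\ge f(x)-\tfrac12f''(x)[y,y]+2c\|y\|^2 \tag{11}$$
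on the closure of $\Omega=\{x+iy\in\mathbb A:\|x\|<3,\ \|y\|<y_0\}$.

Fix a smooth function $\chi(x)\in[0,1]$ that equals $0$ for $\|x\|\le2$ and $1$ for $\|x\|\ge3$. Put $\eta=cy_0^2/3$ and
$$g(x+iy)=f(x)-\tfrac12f''(x)[y,y]+c\|y\|^2-3\eta\chi(x).$$
On $\Omega$, the complex Hessian of $g$ differs from that of $c\|y\|^2$ by $O(y_0)$. So $g$ is strictly psh there once $y_0$ is small. By (11), $g\le U$ on $\Omega$ and $g\le U-3\eta$ on $\partial\Omega$.

Next, average $U$ against a smooth density concentrated near the identity of the unitary group of the Hilbert space $\mathrm L$, and symmetrize under $\tau\mapsto\tau^*$. This gives a function $\tilde U$ satisfying (P1), with $|\tilde U-U|\le\eta/4$. It is smooth because the group acts transitively on the sphere. It is strictly psh because $\tilde U-t\log\|\tau\|$ is psh.

Let $\widetilde{\max}$ be a regularized maximum [7, Chapter I, §5]. It is smooth, convex and nondecreasing, and commutes with adding a constant to both arguments. We choose it to exceed the maximum by at most $\eta/4$, and to equal the maximum when its arguments differ by at least $\eta/4$. Define
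$$v=\widetilde{\max}\{g,\tilde U-\eta\}\ \text{ on }\Omega,\qquad v=\tilde U-\eta\ \text{ elsewhere on }\mathbb A .$$
The definitions agree near $\partial\Omega$. Hence $v$ extends to a smooth, strictly psh function satisfying (P1).

We have $v\le U$ everywhere. This is clear where $v$ equals one of its two arguments, and otherwise $v\le\tilde U-\eta/2\le U$. At real points of norm at most $2$, we have $g=U\ge(\tilde U-\eta)+3\eta/4$, so $v=U$.

The points $a,b$ of every triple are real points of this kind. Therefore $\Delta v\le\Delta U\le\theta^2$, which is (P3). ∎

### A.2 Proof of Lemma 4

Fix $\gamma$ and put $n=kN$. The map $\xi\mapsto\sqrt{\nu_n}\langle Y^{\otimes n},\xi\rangle$ embeds $\mathcal S_n$ isometrically in $L^2(dY)$. By Section 2.2, $\|T[q^N]^\gamma\|_\infty$ is the norm of the integral operator with kernel $\nu_n\,q((XY^*)^\gamma)^N$.

The kernel $\nu_n\langle Y,X\rangle^n$ is a projection, and $f(b)\le0$ for $b=(YY^*)^\gamma$. So the kernel $\nu_ne^{nf(b)}\langle Y,X\rangle^n$ has norm at most one. It remains to bound the operator with kernel $\nu_n\mathcal E$, where
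$$\mathcal E(Y,X)=q\big((XY^*)^\gamma\big)^N-e^{nf(b)}\langle Y,X\rangle^n .$$

Since $\rho$ is interior to $\mathcal D$, (9) gives $f'(\rho)=0$. Choose $r\in(0,1]$ so small that $f$ extends holomorphically to the ball of radius $5r$ about $\rho$ in $\mathbb A$, with second derivative bounded by $2C\kappa$. Put $s=\|b-\rho\|$, and set $\theta=\infty$ when $\langle Y,X\rangle=0$.

Suppose first that $\theta\ge r$ or $s\ge r$. By (5), each term of $\mathcal E$ has modulus at most $e^{-N\theta^2+nf(b)/2}$. By (9), $|\mathcal E|\le2e^{-c'n}$ for some $c'>0$ independent of $n$.

Suppose now that $\theta,s<r$. Lemma 1 gives $\|m-b\|\le4\theta$, so for $\kappa\le1$,
$$n|f(m)-f(b)|\le8Cn\kappa\,\theta(s+4\theta)\le C_1\sqrt\kappa\;\Xi,\qquad\Xi:=n\big(c\kappa s^2+\theta^2/2\big),$$
where $C_1$ depends only on $c$ and $C$. Choose $\kappa_0\le1$ with $C_1\sqrt{\kappa_0}\le1$. By convexity of the exponential,
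$$|\mathcal E|=e^{-n\theta^2+nf(b)}\big|e^{n(f(m)-f(b))}-1\big|\le e^{-n\theta^2/2}\,e^{-\Xi}\big(e^{C_1\sqrt\kappa\,\Xi}-1\big)\le C_1\sqrt\kappa\,|\langle Y,X\rangle|^{n/2}.$$

Since $\int|\langle Y,X\rangle|^{2j}dX=1/\nu_j$, Schur's test yields
$$\|T[q^N]^\gamma\|_\infty\le1+C_1\sqrt\kappa\,\frac{\nu_n}{\nu_{\lfloor n/4\rfloor}}+2\nu_ne^{-c'n}.$$
The ratio tends to $4^{2d^2-1}$ and the last term tends to zero. This completes the proof. ∎
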